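# CONSISTENCY, RATES AND EFFICIENCY OF A BAYESIAN NONPARAMETRIC BIVARIATE SURVIVAL ESTIMATOR

Claude

*Autonomous unpublished manuscript*

*Abstract:* Bulla, Muliere and Walker (2007) model two discrete lifetimes as $(A+B,A+C)$, with independent beta-Stacy priors on the laws of the three components. They prove weak consistency for uncensored data under summability conditions. We show that, for any positive prior parameters, the posterior is consistent at every distribution of this form. The result holds under arbitrary independent right censoring, on the region that remains observable. For bounded parameters that decay at most polynomially, we obtain a Hellinger rate that adapts to polynomial tails and, without censoring, is minimax up to a logarithm. For uncensored data, under growth conditions on the parameters and for a class of light-tailed components that includes the Poisson and negative binomial laws, we prove efficiency and a Bernstein–von Mises theorem.

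*Key words and phrases:* Bernstein–von Mises theorem, beta-Stacy process, bivariate survival function, posterior consistency, right censoring.

## 1. Introduction

Bayesian estimation of a survival function is well understood for a single lifetime. On the integers, tail-free priors with full support are consistent at every distribution (Freedman (1963)). For censored data and priors neutral to the right, Kim and Lee (2001, 2004) gave conditions for consistency and asymptotic normality.

Pairs of lifetimes are harder. Pruitt (1988) found that a Dirichlet prior can be inconsistent under bivariate censoring. Ghosh, Hjort, Messan and Ramamoorthi (2006) simplified his example and proposed an estimator that discards part of the likelihood.

Bulla, Muliere and Walker (2007), henceforth BMW, keep the full likelihood and write each lifetime as a shared component plus an individual one. Their model has been applied to annuities by Souto Arias and Cirillo (2021), and algorithms for it were developed by Souto Arias, Cirillo and Oosterlee (2023). As far as we know, the only asymptotic result remains Proposition 5 of BMW. It verifies the Kullback–Leibler condition of Schwartz (1965) under summability assumptions, and yields weak consistency when nothing is censored. Those assumptions can fail even when the truth equals the prior guess.

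Our main result removes the summability assumptions and allows censoring. With positive prior parameters, and censoring that leaves every point observable, the posterior is consistent in total variation if and only if the true law has the postulated additive form. This includes cases in which the true law is at infinite Kullback–Leibler divergence from almost every draw of the prior.

Under further conditions on the prior and the tails we also obtain contraction rates. For uncensored data with suitably regular components, we obtain an efficient Gaussian limit. The nearest results of this kind concern compound Poisson observations. Gugushvili, Mariucci and van der Meulen (2020) derive rates for a discrete jump law of finite support, and Nickl and Söhl (2019) prove a Bernstein–von Mises theorem on the circle by inverting the information operator. We do not assume that this operator has a bounded inverse.

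Section 2 describes the model. Section 3 treats consistency and rates, and Section 4 the limiting distribution. Section 5 considers the Poisson-centered prior used by BMW. Proofs are in the appendices.

## 2. Preliminaries

Let $A,B,C$ be independent variables on $\mathbb N_0$ with laws $a,b,c$, and put $\theta=(a,b,c)$. The pair $Z=(X,Y)=(A+B,A+C)$ has law $P_\theta$, with probability function

$$p_\theta(x,y)=\sum_{k=0}^{x\wedge y}a_kb_{x-k}c_{y-k}\tag{2.1}$$

and survival function $S_\theta(x,y)=P_\theta[X>x,Y>y]$. As in BMW, $\mathcal P_{c2}$ is the set of all such laws.

**Definition 1.** Under the prior $\Pi$, the hazards $u_j^D=P_\theta[D=j\mid D\ge j]$, for $D\in\{A,B,C\}$ and $j\in\mathbb N_0$, are independent with $u_j^D\sim\mathrm{Beta}(\alpha_j^D,\beta_j^D)$. All parameters are positive, and $\prod_j\beta_j^D/(\alpha_j^D+\beta_j^D)=0$, so that $a,b,c$ are almost surely proper.

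Thus $a,b,c$ are independent beta-Stacy processes (Walker and Muliere (1997)).

The censoring times $(U,V)$ are independent of $Z$ and have an arbitrary joint law on $(\mathbb N_0\cup\{\infty\})^2$. Put $G(x,y)=P[U\ge x,V\ge y]$. The data $O_1,\dots,O_n$ are independent copies of

$$O=(X\wedge U,\ \mathbb 1_{[X\le U]},\ Y\wedge V,\ \mathbb 1_{[Y\le V]}).$$

A value $\omega$ of $O$ places $Z$ in a rectangle $I_\omega$, whose sides are of the form $\{x\}$ or $(x,\infty)$. The probability of $\omega$ is $q_\theta(\omega)=g(\omega)P_\theta(I_\omega)$, where $g$ depends only on the censoring law. Hence the posterior is

$$\Pi_n(d\theta)\propto\prod_{i=1}^nP_\theta(I_{O_i})\,\Pi(d\theta).$$

The posterior means of $p_\theta,q_\theta,S_\theta$ are denoted by $\hat p_n,\hat q_n,\hat S_n$. The last of these is the predictive estimator of BMW.

A superscript $o$ marks true values, and $t_M=P^o[X\vee Y\ge M]$. We write $|\cdot|_1$ and $|\cdot|_\infty$ for the $\ell^1$ and supremum norms, and $h^2(p,p')=\sum(\sqrt p-\sqrt{p'})^2$, so that $|p-p'|_1\le2h(p,p')$. The letters $K$ and $\kappa$ denote positive constants that may change from line to line.

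The event $\{X>x,Y>y,U\ge x,V\ge y\}$ is determined by $O$ and has probability $G(x,y)S_\theta(x,y)$. Therefore

$$G(x,y)\,|S_\theta(x,y)-S^o(x,y)|\le h(q_\theta,q^o),\tag{2.2}$$

and the same inequality holds for $\hat S_n$ and $\hat q_n$.

For later comparison, one of the conditions required in Proposition 5 of BMW is

$$\sum_{j=0}^\infty P^o[X>j]\,\frac{\alpha_j^B}{\beta_j^B(\alpha_j^B+\beta_j^B)}<\infty.\tag{2.3}$$

## 3. Asymptotic Behaviour of the Posterior

### 3.1. Consistency

The following is our main result.

**Proposition 1.** *Let $\Pi$ be any prior as in Definition 1, let $p^o\in\mathcal P_{c2}$, and let the censoring law be arbitrary. For each $\varepsilon>0$ there are $K,\kappa>0$ such that, for all $n$,*

$$E\,\Pi_n[h(q_\theta,q^o)>\varepsilon]\le Ke^{-\kappa n}.\tag{3.1}$$

*The constants can be chosen uniformly over all censoring laws and over any tight family of $p^o$ in $\mathcal P_{c2}$. Almost surely:*

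1. *$\int|S_\theta(x,y)-S^o(x,y)|\,d\Pi_n\to0$ at every point with $G(x,y)>0$;*
2. *if $G>0$ on $\mathbb N_0^2$, then $\int|p_\theta-p^o|_1\,d\Pi_n\to0$, and hence $|\hat S_n-S^o|_\infty\to0$.*

*Conversely, if $p^o\notin\mathcal P_{c2}$, some weak neighborhood of $p^o$ has prior and posterior probability zero.*

**Remark 1.** Proposition 1 cannot be obtained by sharpening the Kullback–Leibler calculation. Take all parameters equal to one. By the strong law, $k^{-1}\log P_\theta[D>k]\to-1$ for each component, so $E_\theta e^{X/2}<\infty$ for $\Pi$-almost every $\theta$. For every $k$,

$$\sum p^o\log(p^o/p_\theta)\ge\tfrac12E^o(X\wedge k)-\log E_\theta e^{X/2}.$$

If $E^oX=\infty$, the divergence is therefore almost surely infinite.

BMW remark that parameters bounded away from zero and infinity give consistency throughout $\mathcal P_{c2}$. For such parameters (2.3) requires $E^oX<\infty$, so their argument does not cover the whole class. Proposition 1 shows that the assertion is true.

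Freedman's argument does not apply directly either, because a large observation carries information about the early hazards of the hidden components. We show that, once the late hazards are integrated out, the large observations contribute a homogeneous polynomial with nonnegative coefficients. Moving the true parameter slightly toward the maximizer of this polynomial recovers its maximum up to a fixed factor per large observation, however large those observations are. A similar mixing device is used for universal portfolios by Blum and Kalai (1999).

### 3.2. Rates of contraction

The same argument gives a finite-sample bound. Put

$$\Lambda_M=\sum_D\sum_{j<M}\log\Big(1+\frac1{\alpha_j^D}+\frac1{\beta_j^D}\Big),\qquad
\varepsilon_n^2=\frac{\log^2n}n+\min_{1\le M\le n}\Big\{\frac{M\log n+\Lambda_M}n+t_M\log n\Big\}.$$

**Proposition 2.** *Suppose that $\sup_{j,D}(\alpha_j^D+\beta_j^D)<\infty$. There is a constant $K$, depending only on this supremum, such that for every $p^o\in\mathcal P_{c2}$, every censoring law and every $n\ge2$,*

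$$E\,\Pi_n[h(q_\theta,q^o)>K\varepsilon_n]\le2n^{-2},\qquad E\,h^2(\hat q_n,q^o)\le K\varepsilon_n^2.$$

By (2.2), this also bounds the error of $\hat S_n$ at observable points.

For $r,L>0$, let $\mathcal P(r,L)$ consist of the laws in $\mathcal P_{c2}$ with $t_M\le LM^{-r}$ for all $M\ge1$.

**Proposition 3.** *Suppose that the parameters are bounded above and that $\alpha_j^D\wedge\beta_j^D\ge(j+2)^{-k}$ for some $k$ and all $j,D$. For all $r,L>0$ there are $K,\kappa>0$ such that, for every censoring law and every $n\ge2$,*

$$\sup_{\mathcal P(r,L)}E\,h^2(\hat q_n,q^o)\le Kn^{-r/(r+1)}\log n.$$

*Without censoring, every estimator $\tilde p_n$ satisfies $\sup_{\mathcal P(r,L)}E\,h^2(\tilde p_n,p^o)\ge\kappa n^{-r/(r+1)}$.*

The prior does not depend on $r$, and the range $r\le1$ includes lifetimes with infinite mean.

For lighter tails the parameters may decay much faster. We use the condition

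$$\sup_{j,D}(\alpha_j^D+\beta_j^D)<\infty,\qquad\alpha_j^D\wedge\beta_j^D\ge\exp\{-(j+2)^k\}\ \text{ for some }k\text{ and all }j,D.\tag{3.2}$$

If (3.2) holds and $p^o$ has an exponential moment, taking $M$ proportional to $\log n$ gives, for large $n$,

$$\varepsilon_n\le n^{-1/2}(\log n)^K.\tag{3.3}$$

## 4. Efficient Estimation of the Survival Function

We now suppose that there is no censoring, and identify the limit law.

**Definition 2.** Let $f$ be a law on $\mathbb N_0$ with $f_0,f_1>0$ and $\sum f_ke^{\sigma k}<\infty$ for some $\sigma>0$. Define $\lambda_m$ by the formal identity $\sum_kf_k\zeta^k=f_0\exp(\sum_{m\ge1}\lambda_m\zeta^m)$. We call $f$ *log-dominated* if, for some $K$,

$$\sum_{m=1}^km|\lambda_m|f_{k-m}\le Kkf_k,\qquad k\ge1.\tag{4.1}$$

For an infinitely divisible law the $\lambda_m$ are nonnegative, and (4.1) is an equality with $K=1$ (Katti (1967)). So every infinitely divisible law with $f_0,f_1>0$ and an exponential moment is log-dominated. Examples are the Poisson, geometric and negative binomial laws.

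Write $\|\cdot\|$ for the norm of $L^2(P^o)$. Let $T$ be the closed linear span in this space of the functions $P^o[D=j\mid Z]$, for $D\in\{A,B,C\}$ and $j\in\mathbb N_0$. It contains the constants. Its centered elements form the tangent space generated by smooth perturbations of $a^o,b^o,c^o$.

Let $\Gamma$ be the orthogonal projection onto $T$. For bounded $\phi$, the efficient influence function for $P_\theta\phi$ is $\tilde\phi=\Gamma\phi-P^o\phi$ (van der Vaart (1998, Section 25.3)).

Let $\mathbb P_n$ be the empirical law, $\mathbb G_n=\sqrt n(\mathbb P_n-P^o)$, and $1_z$ the indicator of $z\in\mathbb N_0^2$. Put $\Delta_n(z)=\mathbb G_n\tilde1_z$, and let $\Delta$ be the centered Gaussian array with covariances $P^o(\tilde1_z\tilde1_{z'})$.

**Proposition 4.** *Suppose that there is no censoring, that (3.2) holds, and that $a^o,b^o,c^o$ are log-dominated. Then:*

1. *$|\sqrt n(\hat p_n-p^o)-\Delta_n|_1\to0$ in probability, and $\Delta_n\to\Delta$ in distribution in $\ell^1(\mathbb N_0^2)$;*
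2. *the bounded Lipschitz distance on $\ell^1(\mathbb N_0^2)$ between the posterior law of $\sqrt n(p_\theta-\hat p_n)$ and the law of $\Delta$ tends to zero in probability.*

Taking $\phi_{xy}=\mathbb 1_{[X>x,Y>y]}$ gives

$$\sup_{x,y}\big|\sqrt n\{\hat S_n(x,y)-S^o(x,y)\}-\mathbb G_n\tilde\phi_{xy}\big|\to0\quad\text{in probability}.$$

Thus $\hat S_n$ is asymptotically efficient in the additive model, and the posterior reproduces its sampling distribution uniformly on the plane. Its asymptotic variance never exceeds that of the empirical survival function.

**Remark 2.** Proposition 4 does not cover censored data. If $U$ and $V$ are bounded, only finitely many hazards enter the likelihood and the problem is parametric. For censoring times that are unbounded, we obtain the consistency and rates of Section 3 but no limit law.

## 5. An Example

For their skin graft data, BMW center each component on a Poisson law $f$ with strength of belief one. That is, $\alpha_j=f_j$ and $\beta_j=\sum_{i>j}f_i$.

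Suppose that the three true components are exactly these Poisson laws. Then $P^o[X>j]\ge P^o[B>j]=\beta_j^B$. The $j$th term of (2.3) is therefore at least $\alpha_j^B/(\alpha_j^B+\beta_j^B)$, which tends to one. So the result of BMW does not apply even when the prior guess is correct.

Proposition 1 applies to this prior for every $p^o\in\mathcal P_{c2}$, with or without censoring. Moreover (3.2) holds, and $\Lambda_M\le KM^2\log(M+1)$.

If the true components are Poisson with any positive means, then $t_M\le e^{-\kappa M\log M}$ for large $M$. Taking $M$ to be a large multiple of $\log n/\log\log n$ in Proposition 2 gives

$$G(x,y)^2\,E\{\hat S_n(x,y)-S^o(x,y)\}^2\le K\,\frac{\log^2n}n$$

for every censoring law. Without censoring, Proposition 4 gives the efficient root-$n$ limit.

## Appendix A. Proofs of Propositions 1–3

Fix $M\ge1$. Let $\vartheta=(\vartheta^A,\vartheta^B,\vartheta^C)$ be the laws of $A\wedge M$, $B\wedge M$ and $C\wedge M$. This triple is a function of the hazards with $j<M$. It lies in the compact set $\mathcal S_M$ of triples of probability vectors on $\{0,\dots,M\}$. With inequalities read coordinatewise, put

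$$\pi_M(\eta)=\inf_{\vartheta'\in\mathcal S_M}\Pi[\vartheta\ge(1-\eta)\vartheta'].$$

**Lemma 5.** *For $0<\eta<1$,*

$$\pi_M(\eta)\ge\prod_D\prod_{j<M}\Big(\frac\eta{4M}\Big)^{1+\alpha_j^D+\beta_j^D}\Big(\frac1{\alpha_j^D}+\frac1{\beta_j^D}\Big)^{-1}>0.$$

**Proof.** Let $\delta=\eta/M$, and represent $\vartheta'$ by hazards $u'\in[0,1]$. Suppose that each of the $3M$ hazards $u$ lies in $[(1-\delta)u',(1-\delta)u'+\delta]$. Then $u\ge(1-\delta)u'$ and $1-u\ge(1-\delta)(1-u')$. Every coordinate of $\vartheta$ is a product of at most $M$ such factors, so $\vartheta\ge(1-\eta)\vartheta'$.

On the middle half of the interval, $u$ and $1-u$ are both at least $\delta/4$. The beta density there is at least $(\delta/4)^{\alpha+\beta}/\mathrm B(\alpha,\beta)$. Finally,

$$\mathrm B(\alpha,\beta)=\mathrm B(\alpha,\beta+1)+\mathrm B(\alpha+1,\beta)\le1/\alpha+1/\beta.$$

The bound follows by independence. ∎

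**Lemma 6.** *There is a universal constant $K_0$ such that, for $p^o\in\mathcal P_{c2}$, $n\ge2$, $M\ge1$, $0<\eta\le1/4$ and $\varepsilon,y>0$,*

$$E\,\Pi_n[h(q_\theta,q^o)>\varepsilon]\le e^{-y}+\pi_M(\eta)^{-1/2}\exp\Big\{-\frac{n\varepsilon^2}2+K_0\Big[M\log n+n\eta+(nt_M+y)\log\frac1\eta\Big]\Big\}.$$

**Proof.** Call an observation *early* if both recorded times are less than $M$, and *late* otherwise. The probability of a late observation is at most $t_M$. Let $N$ be the number of late observations.

Formula (2.1) defines $p_\vartheta$, and hence $q_\vartheta$, for any triple of finite measures. The map $\vartheta\mapsto q_\vartheta$ is trilinear and increasing, and the total mass of $q_\vartheta$ is the product of the three masses.

For early $\omega$, the event $Z\in I_\omega$ is determined by $(X\wedge M,Y\wedge M)$. This pair is unchanged when the components are truncated at $M$, so $q_\theta(\omega)=q_\vartheta(\omega)$. Put

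$$L(\vartheta)=\prod_{i\ \mathrm{early}}\frac{q_\vartheta(O_i)}{q^o(O_i)}.$$

*The late observations.* The product $\prod_{i\ \mathrm{late}}P_\theta(I_{O_i})$ is a sum of monomials of degree $3N$ in the masses of $a,b,c$. Each $a_k$ equals $\vartheta^A_{k\wedge M}$ times a factor that involves only hazards with $j\ge M$, and likewise for $b$ and $c$. Those hazards are independent of $\vartheta$ under $\Pi$.

Integrating them out leaves a nonzero homogeneous polynomial $\Psi(\vartheta)$ of degree $3N$ with nonnegative coefficients. The posterior of $\vartheta$ is proportional to $L\Psi\,d\Pi$.

Let $\vartheta^*$ maximize $\Psi$ on $\mathcal S_M$. The set

$$\{\vartheta:\ \vartheta\ge(1-2\eta)\vartheta^o+\eta\vartheta^*\}$$

has prior mass at least $\pi_M(\eta)$. On this set, monotonicity and homogeneity give

$$\Psi(\vartheta)\ge\eta^{3N}\Psi(\vartheta^*),\qquad L(\vartheta)\ge(1-2\eta)^{3n}\ge e^{-12n\eta}.$$

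Let $\mathrm{aff}(\vartheta)=\sum_{\omega\ \mathrm{early}}\{q_\vartheta(\omega)q^o(\omega)\}^{1/2}$. If $h(q_\theta,q^o)>\varepsilon$, then $\vartheta$ belongs to $\mathcal D=\{\vartheta\in\mathcal S_M:\mathrm{aff}(\vartheta)\le1-\varepsilon^2/2\}$. Bounding $\Psi$ by $\Psi(\vartheta^*)$ in the numerator of the posterior, we get

$$\Pi_n[h(q_\theta,q^o)>\varepsilon]\le\frac{e^{12n\eta}\,\eta^{-3N}}{\pi_M(\eta)}\,\sup_{\vartheta\in\mathcal D}L(\vartheta).\tag{A.1}$$

*The early observations.* We use a bracketing bound of the kind in Wong and Shen (1995). Round each coordinate of $\vartheta\in\mathcal D$ up to a multiple of $1/\{n^2(M+1)\}$, and call the result $\vartheta^+$. Each component of $\vartheta^+$ has mass at most $1+n^{-2}$. Counting integer vectors with bounded sum, there are at most $\{e(n^2+2)\}^{3(M+1)}$ possible values of $\vartheta^+$.

We have $L(\vartheta)\le L(\vartheta^+)$ and $\sum(q_{\vartheta^+}-q_\vartheta)\le7n^{-2}$. By the Cauchy–Schwarz inequality, $\mathrm{aff}(\vartheta^+)\le\mathrm{aff}(\vartheta)+3/n$. Thus

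$$E\,L(\vartheta^+)^{1/2}\le\{\mathrm{aff}(\vartheta^+)+t_M\}^n\le\exp(-n\varepsilon^2/2+3+nt_M).\tag{A.2}$$

Since $Ee^N\le e^{2nt_M}$, the event $N>2nt_M+y$ has probability at most $e^{-y}$. On its complement, bound the posterior probability by its square root. Then apply (A.1) and sum (A.2) over the values of $\vartheta^+$. ∎

**Proof of Proposition 1.** Choose $\eta\le1/4$ with $K_0\eta\le\varepsilon^2/8$. Next choose $M$ with $K_0t_M\log(1/\eta)\le\varepsilon^2/8$, and put $y=n\varepsilon^2/\{8K_0\log(1/\eta)\}$. The exponent in Lemma 6 is then at most $-n\varepsilon^2/8+K_0M\log n$, and $\pi_M(\eta)>0$ does not depend on $n$. This proves (3.1). One value of $M$ serves for a tight family, which gives the uniformity.

By the Borel–Cantelli lemma, $\int h(q_\theta,q^o)\,d\Pi_n\to0$ almost surely. Statement 1 now follows from (2.2). For statement 2, note that $q_\theta(x,1,y,1)=G(x,y)p_\theta(x,y)$. Hence, for every $M$,

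$$|p_\theta-p^o|_1\le2\sum_{x,y<M}|p_\theta(x,y)-p^o(x,y)|+2t_M\le\frac{4h(q_\theta,q^o)}{G(M,M)}+2t_M.$$

Let $n\to\infty$ and then $M\to\infty$.

For the converse it suffices to show that $\mathcal P_{c2}$ is weakly closed. Suppose that $p_{\theta_k}\to p$. Since $A,B\le X$ and $C\le Y$, the component laws are tight. A subsequence of $\theta_k$ converges to some $\theta$, and (2.1) gives $p=p_\theta$. ∎

**Proof of Proposition 2.** Take $\eta=1/(2n)$ and $y=2\log n$ in Lemma 6, with $M$ the minimizer in the definition of $\varepsilon_n$. Lemma 5 gives $\log\{1/\pi_M(\eta)\}\le KM\log n+\Lambda_M$. All positive terms in the exponent are therefore bounded by a multiple of $n\varepsilon_n^2$, and the first assertion follows. The second follows because $h^2$ is convex and bounded by 2. ∎

**Proof of Proposition 3.** The assumption gives $\Lambda_M\le KM\log(M+1)$. For the upper bound take $M=\lfloor n^{1/(r+1)}\rfloor$ in Proposition 2.

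For the lower bound use the same $M$ and let $A=C=0$. For $w\in\{-1,1\}^M$ and $1\le j\le M$, give $B$ mass $\kappa(2+w_j)/n$ at $2j-1$ and mass $\kappa(2-w_j)/n$ at $2j$. Put the remaining mass at zero. The mass away from zero is $4\kappa M/n\le4\kappa M^{-r}$, so these laws belong to $\mathcal P(r,L)$ when $\kappa$ is small.

Each differing sign contributes $2\kappa(\sqrt3-1)^2/n$ to the squared Hellinger distance. The $n$-fold products of neighboring laws thus have affinity bounded away from zero. Assouad's lemma (van der Vaart (1998, Lemma 24.3)) bounds the maximal risk below by a multiple of $M/n$. ∎

## Appendix B. Proof of Proposition 4

The hypotheses of Proposition 4 are in force throughout. We first approximate each efficient influence function by a score involving few hazards, and its orthogonal remainder by a bounded element of $T^\perp$.

Write $p=p^o$, and $|z|=x+y$ for $z=(x,y)$. The terms $m=k$ and $m=1$ of (4.1) show that a log-dominated law satisfies $|\lambda_k|\le Kf_k$ and $f_k\ge e^{-K(1+k^2)}$. In particular,

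$$p(z)\ge a_0^ob_x^oc_y^o\ge e^{-K(1+|z|^2)}.\tag{B.1}$$

Let $\mathcal R$ be the union of the three rays $\{(m,m)\}$, $\{(m,0)\}$ and $\{(0,m)\}$, $m\ge0$. Place the coefficients $\lambda_m$ of $a^o,b^o,c^o$ on these rays, obtaining arrays $\lambda^A,\lambda^B,\lambda^C$ with sum $\lambda$. Then $p=p(0)\exp\lambda$, where the exponential of an array is taken with respect to convolution.

Put $\nu(z)=|z||\lambda(z)|$. Applying (4.1) to each component and using $2A+B+C=|Z|$ gives

$$(\nu*p)(z)\le K|z|p(z).\tag{B.2}$$

Fix $\sigma_0\in(0,1/2]$ such that $\sum_z\{p(z)+\nu(z)\}e^{3\sigma_0|z|}<\infty$. Define the weighted norms $\|\phi\|_\sigma=\|e^{\sigma|\cdot|}\phi\|$, and write $\|\cdot\|_{\sigma'\to\sigma}$ for the corresponding operator norms.

For an array $\mu$, set $\mathcal C_\mu\phi=\{\mu*(\phi p)\}/p$. Each value of this function is a finite sum, and $\mathcal C_\mu\mathcal C_{\mu'}=\mathcal C_{\mu*\mu'}$. Convolution with $\exp(-\lambda)$ is the deconvolution operation also used by Nickl and Söhl (2019). The next lemma is an estimate of Ovsyannikov type on this scale of spaces.

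**Lemma 7.** *If $|\mu|\le t\nu$ pointwise and $-\sigma_0\le\sigma<\sigma'\le\sigma_0$, then*

$$\|\mathcal C_{\exp\mu}-I\|^2_{\sigma'\to\sigma}\le\exp\{Kt^2/(\sigma'-\sigma)\}-1.$$

**Proof.** Let $\delta=\sigma'-\sigma$. By the Cauchy–Schwarz inequality and (B.2),

$$\{\mu*(\phi p)\}^2(z)\le Kt^2|z|\,p(z)\,\{\nu*(\phi^2p)\}(z).$$

Multiply by $e^{2\sigma|z|}/p(z)$, use $|z|\le e^{2\delta|z|}/\delta$, and sum over $z$. This gives $\|\mathcal C_\mu\|^2_{\sigma'\to\sigma}\le Kt^2/\delta$.

Now divide $[\sigma,\sigma']$ into $j$ equal steps. Since $j^j\le e^jj!$, we obtain $\|\mathcal C_\mu^j\|^2_{\sigma'\to\sigma}\le x^jj!$, with $x=eKt^2/\delta$. Therefore

$$\|\mathcal C_{\exp\mu}-I\|_{\sigma'\to\sigma}\le\sum_{j\ge1}\Big(\frac{x^j}{j!}\Big)^{1/2}\le(e^{2x}-1)^{1/2},$$

where the last step is Cauchy–Schwarz with weights $2^{-j}$. ∎

For a finitely supported array $v=(v_j^D)$, define

$$F_\theta=\sum_{D,j}v_j^D\big(\mathbb 1_{[D=j]}-u_j^D\mathbb 1_{[D\ge j]}\big),\qquad s_\theta=E_\theta[F_\theta\mid Z].\tag{B.3}$$

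Then $s_\theta$ is the score for translating the logits of the hazards in the direction $v$, and $|s_\theta|_\infty\le|v|_1$.

**Lemma 8.** *For every $N\ge1$, each $\phi$ with $\|\phi\|_{\sigma_0}\le1$ can be written as*

$$\phi=P^o\phi+s+\psi+e,$$

*where $s=s_{\theta^o}$ for some $v$ supported on $j<6N$, $\psi\in T^\perp$, and*

$$|v|_1+|\psi|_\infty\le e^{KN^2},\qquad\|s-\tilde\phi\|\le\|e\|\le K_kN^{-k}\quad\text{for every }k.$$

*The constants do not depend on $\phi$ or $N$.*

**Proof.** *Step 1: operators that preserve $T$.* Let $\mathbb 1_k$ denote multiplication by the indicator of $\{|z|=k\}$, and put

$$Q_k=\mathcal C_{\exp\lambda}\,\mathbb 1_k\,\mathcal C_{\exp(-\lambda)}.$$

Pass through the weights $0,-\sigma,\sigma,0$ with $\sigma=\sigma_0/\sqrt{k+1}$. Lemma 7 gives

$$\|Q_k\|_{0\to0}\le4e^{K/\sigma+2\sigma k}\le e^{K\sqrt{k+1}}.\tag{B.4}$$

For $w\in\mathcal R$, let $e_w=p(\cdot-w)/p=p(0)\,\mathcal C_{\exp\lambda}\{1_w/p(w)\}$. By Lemma 7,

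$$\|e_w\|_{\sigma_0/2}\le Ke^{\sigma_0|w|}p(w)^{-1/2}.\tag{B.5}$$

If $w=(k,k)$, then $e_w=E^o[f(A)\mid Z]$, where $f(i)=a^o_{i-k}/a^o_i$ for $i\ge k$ and $f(i)=0$ otherwise. Since $f\ge0$ and $A\le|Z|$,

$$0\le e_w-E^o[f(A)\mathbb 1_{[A<m]}\mid Z]\le e_w\mathbb 1_{[|Z|\ge m]}.\tag{B.6}$$

The same holds on the other two rays, with $B$ or $C$ in place of $A$. Letting $m\to\infty$ shows that $e_w\in T$.

The array $P^o[A=j\mid Z]\,p$ is a multiple of $1_{(j,j)}*\exp(\lambda^B+\lambda^C)$. Its convolution with $\exp(-\lambda)$ is therefore supported on the diagonal. The generators of $T$ for $B$ and $C$ behave in the same way on the axes. By continuity,

$$Q_kT\subset\mathrm{span}\{e_w:w\in\mathcal R,\ |w|=k\}\subset T.\tag{B.7}$$

Consequently the adjoint $Q_k^*$ preserves $T^\perp$. Also $Q_k1_z=0$ when $|z|>k$, so every function in the range of $Q_k^*$ vanishes on $\{|z|>k\}$.

*Step 2: comparison with a multiplication operator.* For $0<\tau\le\sigma_0$, let $W_\tau$ be multiplication by $e^{-\tau|z|}$. Put $R_\tau=\sum_ke^{-\tau k}Q_k$, which converges in norm by (B.4). Since $W_\tau$ respects convolution,

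$$R_\tau=\mathcal C_{\exp\lambda}W_\tau\mathcal C_{\exp(-\lambda)}=\mathcal C_{\exp\mu}W_\tau,\qquad\mu(z)=(1-e^{-\tau|z|})\lambda(z).$$

Here $|\mu|\le\tau\nu$, and $W_\tau$ is an isometry from weight $\sigma$ to weight $\sigma+\tau$. Lemma 7 thus bounds both $\|R_\tau-W_\tau\|_{0\to\tau/2}$ and $\|R_\tau-W_\tau\|_{-\tau/2\to0}$ by $K\sqrt\tau$. Taking adjoints in the second bound,

$$\|R_\tau-W_\tau\|_{0\to\tau/2}+\|R_\tau^*-W_\tau\|_{0\to\tau/2}\le K\sqrt\tau.\tag{B.8}$$

*Step 3: iteration.* Let $\tau_i=2^{-i}\sigma_0$ and $\phi_0=\phi$. Define recursively

$$\chi_i=W_{\tau_i}^{-1}\phi_i,\qquad\phi_{i+1}=\phi_i-R_{\tau_i}\Gamma\chi_i-R_{\tau_i}^*(I-\Gamma)\chi_i.$$

Then $\phi_{i+1}=(W_{\tau_i}-R_{\tau_i})\Gamma\chi_i+(W_{\tau_i}-R^*_{\tau_i})(I-\Gamma)\chi_i$. By (B.8), $\|\chi_{i+1}\|\le K\sqrt{\tau_i}\,\|\chi_i\|$. Hence

$$\|\phi_i\|\le\|\chi_i\|\le K^i2^{-i(i-1)/4}.$$

Stop at $J=\lfloor\frac13\log_2N\rfloor$. Then $\|\phi_J\|$ decays faster than every power of $N$, and $\sum_i\|\chi_i\|\le K$.

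For $i<J$, replace $R_{\tau_i}$ by $R_i'=\sum_{k\le N}e^{-\tau_ik}Q_k$. Since $\tau_i\ge\sigma_0N^{-1/3}$, (B.4) bounds the change in operator norm by

$$\sum_{k>N}\exp\big(-\sigma_0k^{2/3}+K\sqrt{k+1}\big).$$

We obtain $\phi=\bar s+\psi+\bar e$, where

$$\bar s=\sum_{i<J}R_i'\,\Gamma\chi_i,\qquad\psi=\sum_{i<J}(R_i')^*(I-\Gamma)\chi_i,\qquad\|\bar e\|\le K_kN^{-k}\ \text{ for every }k.$$

By Step 1, $\bar s\in T$ and $\psi\in T^\perp$. Orthogonality gives $\|\bar s\|+\|\psi\|\le K$. The function $\psi$ vanishes on $\{|z|>N\}$, so (B.1) gives $|\psi|_\infty\le e^{KN^2}$.

*Step 4: conversion to a score.* By (B.7), $\bar s=\sum d_we_w$, the sum being over $w\in\mathcal R$ with $|w|\le N$. Thus $\mathcal C_{\exp(-\lambda)}\bar s=p(0)\sum d_w1_w/p(w)$. By Lemma 7, this function has $\|\cdot\|_{-\sigma_0}$ norm at most $K$. Therefore $|d_w|\le Ke^{\sigma_0|w|}p(w)^{1/2}$.

Truncate each $e_w$ as in (B.6), with $m=6N$. By (B.5), this changes $\bar s$ by at most $KNe^{-\sigma_0N}$ in $L^2(P^o)$. The result is

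$$E^o[f_A(A)+f_B(B)+f_C(C)\mid Z],$$

where each $f_D$ vanishes from $6N$ on and is bounded by $e^{KN^2}$.

The martingale decomposition of $f_D(D)$ gives

$$f_D(D)-E^of_D(D)=\sum_jv_j^D\big(\mathbb 1_{[D=j]}-u_j^{D,o}\mathbb 1_{[D\ge j]}\big),\qquad v_j^D=f_D(j)-E^o[f_D(D)\mid D>j].$$

This defines $v$ and $s$. Both $s$ and $\psi$ have mean zero, so centering the accumulated error gives the stated decomposition. Applying $\Gamma$ yields $\tilde\phi=s+\Gamma e$, which completes the proof. ∎

**Lemma 9.** *There is a $\gamma\in(0,1]$ such that, whenever $d=h(p_\theta,p)$ is small enough,*

$$|b-b^o|_1+|c-c^o|_1\le Kd,\qquad|a-a^o|_1\le Kd^\gamma.$$

*Moreover, for every $v$ in (B.3), $P^o|s_\theta-s_{\theta^o}|\le K|v|_1d^\gamma$.*

**Proof.** The law $b$ is the conditional law of $X$ given $Y=0$, and $c$ is that of $Y$ given $X=0$. Both conditioning events have positive probability under $P^o$, which gives the first bound.

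Since $a*b$ is the law of $X$, it follows that $|(a-a^o)*b^o|_1\le Kd$. The generating function of $b^o$ does not vanish near zero, so the coefficients of its reciprocal grow at most geometrically. Hence $\sum_{k<m}|a_k-a_k^o|\le K^md$ for $m\ge1$, and

$$|a-a^o|_1\le2K^md+Ke^{-\kappa m}.$$

Take $m$ to be a small multiple of $\log(1/d)$.

For the last claim, note that $|u_j^A-u_j^{A,o}|\,P^o[A\ge j]\le2|a-a^o|_1$, and similarly for $B$ and $C$. So $E^o|F_\theta-F_{\theta^o}|\le K|v|_1d^\gamma$.

The array $s_\theta p_\theta$ is the image of $F_\theta\,(a\otimes b\otimes c)$ under $(A,B,C)\mapsto Z$. Thus $|s_\theta p_\theta-s_{\theta^o}p|_1\le K|v|_1d^\gamma$. Adding $|s_\theta|_\infty|p_\theta-p|_1$ gives the claim. ∎

**Proof of Proposition 4.** We follow the change-of-variables method of Castillo and Rousseau (2015). We use repeatedly that, for a law $P'$ at Hellinger distance $d$ from $P^o$,

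$$|(P'-P^o)f|\le2d\,\|f\|+d^2|f|_\infty.\tag{B.9}$$

This follows from $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$.

*Step 1: localization.* Let $\bar\varepsilon_n=n^{-1/2}(\log n)^K$ with $K$ large, and let $\rho_n=n^{-1/2+\gamma/8}$. Let $\Theta_n$ and $\Theta_n'$ be the sets on which $h(p_\theta,p)$ is at most $\bar\varepsilon_n$ and $\rho_n$, respectively. Define

$$\Omega_n=\{\Pi_n(\Theta_n^c)\le1/n,\ \ h(\mathbb P_n,p)\le\rho_n\}.$$

We have $E\,h^2(\mathbb P_n,p)\le\sum_z\min\{1/n,2p(z)\}\le K\log^2n/n$. Together with Proposition 2 and (3.3), this shows that $P(\Omega_n)\to1$.

Let $\Phi_n$ be the set of $\phi$ with $\|\phi\|_{\sigma_0}\le1$ and $|\phi|_\infty\le\log^4n$. Apply Lemma 8 to $\phi\in\Phi_n$ with $N=\lceil(\log n)^{1/3}\rceil$. Then $|v|_1$, $|\psi|_\infty$ and $|e|_\infty$ are bounded by a deterministic sequence $H=n^{o(1)}$, with $H\ge1$. Also $\|e\|$ decays faster than every power of $\log n$. In Steps 2 and 3, all remainders are uniform over $\phi\in\Phi_n$ and over samples in $\Omega_n$.

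*Step 2: the bias.* Expand $p_\theta-p$ by trilinearity in the differences $a-a^o$, $b-b^o$ and $c-c^o$. Since $\psi\in T^\perp$, we have $E^o[\psi(Z)\mid D=j]=0$ for all $D$ and $j$. The three linear terms therefore integrate $\psi$ to zero.

Every other term contains $b-b^o$ or $c-c^o$, and at least one further difference. By Lemma 9 and (B.9), for $\theta\in\Theta_n$,

$$\sqrt n\,|(P_\theta-P^o)(\phi-s)|\le\sqrt n\big(KH\bar\varepsilon_n^{1+\gamma}+2\bar\varepsilon_n\|e\|+H\bar\varepsilon_n^2\big)=o(1).\tag{B.10}$$

*Step 3: the Laplace transform.* Let $\theta_x$ be obtained by adding $xv_j^D$ to the logit of each hazard $u_j^D$. For $k\le3$, the $k$th derivative in $x$ of the log probability of $(A,B,C)$ is bounded by $|v|_1^k$. Since $p_{\theta_x}(z)$ is a finite sum of such probabilities, the $k$th derivative of $\log p_{\theta_x}(z)$ is bounded by $KH^k$.

At $x=0$ the first derivative is $s_\theta$; call the second $\ddot\ell_\theta$. Differentiating $\sum_zp_{\theta_x}(z)=1$ gives $P_\theta s_\theta=0$ and $P_\theta\ddot\ell_\theta=-P_\theta s_\theta^2$.

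For $\theta\in\Theta_n'$, Lemma 9 gives $\|s_\theta-s\|\le KH\rho_n^{\gamma/2}$. Applying (B.9) to $\mathbb P_n$ and to $P_\theta$,

$$\sqrt n\,|(\mathbb P_n-P_\theta)(s_\theta-s)|\le KH\sqrt n\,\rho_n^{1+\gamma/2}=o(1).$$

Hence $\sqrt n\,\mathbb P_ns_\theta=-\Upsilon+o(1)$, where $\Upsilon=\sqrt n(P_\theta-\mathbb P_n)s$. Since $|\mathbb P_n-p_\theta|_1\le4\rho_n$, we also have

$$\mathbb P_n\ddot\ell_\theta=-P_\theta s_\theta^2+o(1)=-\|s\|^2+o(1)=-\|\tilde\phi\|^2+o(1).$$

Fix $t\in\mathbb R$ and take $x=-t/\sqrt n$. By Taylor's theorem, the log likelihood $\ell_n$ satisfies, uniformly on $\Theta_n'$,

$$\ell_n(\theta_x)-\ell_n(\theta)=t\Upsilon-\tfrac12t^2\|\tilde\phi\|^2+o(1).$$

In logit coordinates, each of the finitely many translated hazards has prior density proportional to $u^\alpha(1-u)^\beta$. Its logarithmic derivative is bounded by $\alpha+\beta$. By (3.2), the translation changes the prior by a factor $e^{o(1)}$.

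The translation moves $p_\theta$ by $O(H/\sqrt n)=o(\rho_n)$ in Hellinger distance. For large $n$, the image of $\Theta_n'$ therefore contains $\Theta_n$, and has posterior probability $1-o(1)$. Changing variables in the posterior integral gives

$$\int_{\Theta_n'}e^{t\Upsilon}\,d\Pi_n=\exp\big(\tfrac12t^2\|\tilde\phi\|^2\big)+o(1).\tag{B.11}$$

*Step 4: finite-dimensional limits.* Put $\Xi_n=\sqrt n(p_\theta-p)-\Delta_n$. For finitely supported $\phi\in\Phi_n$ and $\theta\in\Theta_n$, (B.10) gives

$$\sum_z\phi(z)\Xi_n(z)=\Upsilon+\mathbb G_n(s-\tilde\phi)+o(1).\tag{B.12}$$

The function $s$ does not depend on the data, so $E|\mathbb G_n(s-\tilde\phi)|\le\|e\|\to0$. Every finitely supported function has a fixed nonzero multiple that lies in $\Phi_n$ for all large $n$.

By (B.11), (B.12) and the Cramér–Wold device, the finite-dimensional posterior laws of $\Xi_n$ converge in probability to those of $\Delta$. As (B.11) also gives uniform integrability, $\int_{\Theta_n}\Xi_n(z)\,d\Pi_n\to0$ in probability for each $z$.

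*Step 5: tightness in $\ell^1$.* Choose $L$ such that $\sum_{|z|>L\log n}p(z)^{1/2}\le1/n$ for large $n$. For a small fixed $\kappa$ and large $n$, all the functions $\kappa(1+|z|)^31_z$ with $|z|\le L\log n$ belong to $\Phi_n$. Using (B.11) with $t=\pm1$, and (B.12),

$$E\Big[\mathbb 1_{\Omega_n}\int_{\Theta_n}|\Xi_n(z)|\,d\Pi_n\Big]\le K(1+|z|)^{-3},\qquad|z|\le L\log n.$$

The bound is summable over $\mathbb N_0^2$. For the remaining points use $E|\Delta_n(z)|\le p(z)^{1/2}$ and, on $\Theta_n$,

$$\sum_{|z|>L\log n}|p_\theta(z)-p(z)|\le3/n+2\bar\varepsilon_n^2=o(n^{-1/2}).$$

On $\Omega_n$ we also have

$$\int_{\Theta_n^c}|\Xi_n|_1\,d\Pi_n\le(2\sqrt n+|\Delta_n|_1)/n,$$

and the right side tends to zero in mean. Therefore

$$\lim_{m\to\infty}\limsup_{n\to\infty}E\Big[\mathbb 1_{\Omega_n}\int\sum_{|z|>m}|\Xi_n(z)|\,d\Pi_n\Big]=0.$$

Also $E|\Delta(z)|\le p(z)^{1/2}$, which is summable, so $\Delta\in\ell^1$ almost surely. With Step 4, this shows that the posterior law of $\Xi_n$ converges in probability to the law of $\Delta$ on $\ell^1$. It also shows that

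$$\sqrt n(\hat p_n-p)-\Delta_n=\int\Xi_n\,d\Pi_n$$

tends to zero in $\ell^1$, in probability. Statement 2 follows, since $\sqrt n(p_\theta-\hat p_n)=\Xi_n-\int\Xi_n\,d\Pi_n$.

Finally, the multivariate central limit theorem and the bound $E|\Delta_n(z)|\le p(z)^{1/2}$ give $\Delta_n\to\Delta$ in distribution in $\ell^1$. This completes statement 1. ∎
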